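# A SHORT PROOF OF THE ERGODIC RATE OF THE INEXACT PROXIMAL-INDEFINITE STOCHASTIC ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bai, Chen and Yu for their inexact proximal-indefinite stochastic ADMM (IPS-ADMM). The proof works with the shifted multiplier $\lambda-\tau\beta By$, whose increments are multiples of the constraint residual. This removes the block matrices of the original analysis and turns the averaged constraint violation into a telescoping sum. Under the original hypotheses of bounded variance and monotone parameters, we recover the expected gap bound on the whole original stepsize region, with a constant that is no larger. Suppose also that a saddle point exists, that the starting energy has finite mean, and that the original schedule with about $k^\varrho$ inner steps is used. Then the expected objective error and constraint violation are $\mathcal O(1/N)$ for $\varrho>1$ and $\mathcal O(N^{-1}\log N)$ for $\varrho=1$.

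**Key words.** Convex optimization; Stochastic ADMM; Indefinite proximal term; Shifted multiplier; Ergodic complexity

**AMS subject classifications.** 90C25; 65K10; 65Y20

## 1. Introduction

Many regularized learning and imaging models take the form

$$\min_{x,y}\big\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathbb R^m,\ y\in\mathbb R^n\big\},\tag{1.1}$$

where $f=\frac1K\sum_{i=1}^Kf_i$, each $f_i$ is smooth and convex, and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex. The associated Lagrangian and augmented Lagrangian are

$$\mathcal L(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle,\qquad \mathcal L_\beta=\mathcal L+\tfrac\beta2\|Ax+By-b\|^2 .$$

The alternating direction method of multipliers (ADMM, [8, 10]) minimizes $\mathcal L_\beta$ in $x$, then in $y$, and then moves $\lambda$. Its symmetric version moves $\lambda$ after each minimization, with stepsizes $\tau$ and $s$. Admissible pairs $(\tau,s)$ were found by Gu, Jiang and Han [11], He, Ma and Yuan [12], and Bai et al. [6]. Indefinite proximal terms were studied in [9, 13, 14], and relative error tests in [1, 7]. Bai, Hager and Zhang [4] replaced the $x$-minimization by an accelerated stochastic gradient loop, and [5] carried this over to the symmetric scheme.

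The IPS-ADMM of Bai, Chen and Yu [2] combines these devices with an expansion line search. Their main result is a bound on the expected ergodic gap, together with the rates it implies [2, Theorems 3.8 and 3.9]. The proof passes through a variational inequality, four block matrices and seven preparatory statements. It also takes the inner-loop estimate and the final rate argument from [4]. A revised version is [3]; our numbering and comparisons refer to [2].

We prove both theorems from two inequalities and a scalar check of the stepsize region. No result about ADMM or accelerated methods is assumed.

**Notations.** For symmetric $P$ let $\|u\|_P^2=u^\top Pu$. We use the three-point identity

$$2\langle P(u_1-u_2),u_2-u_3\rangle=\|u_1-u_3\|_P^2-\|u_2-u_3\|_P^2-\|u_1-u_2\|_P^2.\tag{1.2}$$

For $w=(x,y,\lambda)$ put $F(w)=f(x)+g(y)$ and $\mathcal J(w)=(-A^\top\lambda,\,-B^\top\lambda,\,Ax+By-b)$. The gap function

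$$\mathcal G(w',w)=\mathcal L(x',y',\lambda)-\mathcal L(x,y,\lambda')=F(w')-F(w)+\langle w'-w,\mathcal J(w)\rangle$$

is convex in $w'$. Test points $w$ are taken with $g(y)<\infty$, since the gap bounds are trivial otherwise. Along the iteration we write

$$r^k=Ax^k+By^k-b,\qquad p^k=y^{k-1}-y^k .$$

## 2. Description of IPS-ADMM

We need only the following consequence of the Lipschitz condition in [2].

**Assumption 2.1.** *There are $\mathcal H\succ\mathbf 0$ and $\nu>0$ such that, for all $x,x'$,*

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac\nu2\|x'-x\|_{\mathcal H}^2 .$$

Fix $\beta>0$, $L\succeq\mathbf 0$, $\gamma\le1$, and $\sigma_1,\sigma_2,\sigma_3\in[0,1)$ with $\sigma_1+\sigma_2<1$. Put

$$L_0=L-(1-\gamma)\beta B^\top B,\qquad \theta=\frac{1-\tau}{1+\tau}.$$

The integers $m_k\ge1$ and the numbers $\vartheta_k>0$ are prescribed in advance.

**Algorithm 2.1 (IPS-ADMM [2]).** Start from $x^0=\breve x^0$, $y^0$, $\lambda^0$, $v^0$. Iteration $k$ has five steps.

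1. Choose a symmetric matrix $\mathcal M_k$ and let $h^k=-A^\top(\lambda^k-\beta r^k)$. With $x_1=x^k$, $\breve x_1=\breve x^k$ and $\beta_t=2/(t+1)$, compute for $t=1,\dots,m_k$
$$\begin{aligned}\widehat x_t&=\beta_t\breve x_t+(1-\beta_t)x_t,\\ \breve x_{t+1}&=\arg\min_x\Big\{\langle\nabla f(\widehat x_t)-\delta_t+h^k,x\rangle+\tfrac1{t\vartheta_k}\|x-\breve x_t\|_{\mathcal H}^2+\tfrac12\|x-x^k\|_{\mathcal M_k}^2\Big\},\\ x_{t+1}&=\beta_t\breve x_{t+1}+(1-\beta_t)x_t .\end{aligned}$$
Set $\overline x^k=x_{m_k+1}$ and $\breve x^{k+1}=\breve x_{m_k+1}$.

2. Set $x^{k+1}=x^k+\alpha_k(\overline x^k-x^k)$, where either $\alpha_k=1$, or $\alpha_k>1$ and
$$\mathcal L_\beta(x^{k+1},y^k,\lambda^k)\le\mathcal L_\beta(\overline x^k,y^k,\lambda^k)-\tfrac1{\alpha_k-1}\|x^{k+1}-\overline x^k\|^2_{\mathcal M_k-\frac{1+\alpha_k}2\beta A^\top A}.\tag{2.1}$$

3. Set $\lambda^{k+\frac12}=\lambda^k-\tau\beta(Ax^{k+1}+By^k-b)$.

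4. Find $y^{k+1}$ and an error vector $d^{k+1}$ with
$$z^{k+1}:=B^\top(\lambda^{k+\frac12}-\beta r^{k+1})+L_0p^{k+1}+d^{k+1}\in\partial g(y^{k+1})\tag{2.2}$$
and, for $k\ge1$,
$$\begin{aligned}&2\theta\big|\langle p^{k+1},d^{k+1}-d^k\rangle\big|+2\big|\langle v^k-y^{k+1},d^{k+1}\rangle\big|+\|d^{k+1}\|^2\\&\qquad\le\sigma_1\|p^{k+1}\|_L^2+\sigma_2\|p^k\|_L^2+\sigma_3(2-\tau-s)\beta\|r^{k+1}\|^2.\end{aligned}\tag{2.3}$$

5. Set $v^{k+1}=v^k-d^{k+1}$ and $\lambda^{k+1}=\lambda^{k+\frac12}-s\beta r^{k+1}$.

In Step 1, $\nabla f(\widehat x_t)-\delta_t$ is the stochastic gradient $\nabla f_{\xi_t}(\widehat x_t)+e_t$, formed from a uniform index $\xi_t$ and a centered correction $e_t$. As in [2, (3.36)], the noise $\delta_t$ has mean zero conditionally on everything computed before it. Its dependence on $k$ is suppressed. The particular rule by which [2] selects $\alpha_k$ plays no role.

For $\eta\in(0.75,1)$ and $\gamma\in(\eta,1]$, the stepsize region of [2] is

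$$\Delta=\left\{(\tau,s)\ \middle|\ \begin{array}{l}\tau+s>0,\quad\tau\le3\eta-2-\sqrt{(1-\eta)(13-9\eta)},\\(2-\gamma-\eta)(1-s)^2\le(1-\eta)(1-\sigma_3)(1+\tau)(2-\tau-s)\end{array}\right\}.$$

Our argument does not need $\eta$. It produces two constants,

$$c=\gamma-\tau-2\theta\tau-4\theta(1-\gamma)=\frac{(1-\tau)^2-(1-\gamma)(5-3\tau)}{1+\tau},\qquad\omega=\frac{\theta^2(1-s)^2}{c},\tag{2.4}$$

and applies on

$$\widehat\Delta=\big\{(\tau,s)\mid|\tau|<1,\ \ \tau+s>0,\ \ c>0,\ \ \omega\le(1-\sigma_3)(2-\tau-s)\big\}.$$

Lemma 3.3 shows that $\Delta\subseteq\widehat\Delta$. The proof has three main features.

**(i) A shifted multiplier.** The variable $\mu^k=\lambda^k-\tau\beta By^k$ merges Steps 3 and 5 into

$$\mu^{k+1}=\mu^k-(\tau+s)\beta r^{k+1}.\tag{2.5}$$

In terms of $\mu$, the primal and dual distances telescope separately, so the matrices $Q_k,P,H_k,G_k$ of [2] never arise. Summing (2.5) also gives the averaged residual exactly.

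**(ii) The line search as a descent condition.** The terms in $A^\top A$ cancel from (2.1). What remains says that the quantity bounded by the inner loop does not increase from $\overline x^k$ to $x^{k+1}$. The expansion step therefore needs no estimate of its own.

**(iii) No loss in the conclusions.** The constant in the gap bound is at most that of [2]. The objective error is bounded with the absolute value inside the expectation, and the residual is bounded in mean square.

Several ingredients are borrowed. The inner-loop estimate is that of [4, Lemma 3.2], proved here by the standard argument for Lan's method [15]. Comparing consecutive subgradients of $g$ is classical [10], and the weight $\theta$ that we give this comparison is the one in [2, 5, 11]. The use of $v^k$ follows [2, 7]. The congruence behind the shift appears in [11], to evaluate the distance between consecutive iterates, and in [5], to check that a block matrix is semidefinite; here it is made at the outset. Reading the averaged residual off the multipliers is familiar for ordinary ADMM; see [16].

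## 3. Convergence analysis

We first estimate the $x$-step, then prove an energy inequality for one iteration, and finally sum it. Everything before Section 3.3 holds for each realization of the noise. Put

$$\widetilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b),\qquad\widetilde w^k=(x^{k+1},y^{k+1},\widetilde\lambda^k),$$

$$D_k=\frac1{\alpha_k}\mathcal M_k-\beta A^\top A,\qquad a_k=\frac4{\vartheta_km_k(m_k+1)},\qquad T_t=\frac{t(t+1)}2,$$

and collect the noise of iteration $k$ in

$$\mathcal N_k(x)=\frac1{T_{m_k}}\sum_{t=1}^{m_k}\Big(2t\langle\delta_t,\breve x_t-x\rangle+\vartheta_kt^2\|\delta_t\|_{\mathcal H^{-1}}^2\Big).$$

### 3.1. Characterization of the $x$-iterate

**Lemma 3.1.** *Let Assumption 2.1 hold, and suppose $\vartheta_k\le1/(2\nu)$ and $D_k\succeq\mathbf 0$. Then, for all $x$,*

$$\begin{aligned}2\big[f(x^{k+1})-f(x)-\langle\widetilde\lambda^k,A(x^{k+1}-x)\rangle\big]\le{}&\|x^k-x\|_{D_k}^2-\|x^{k+1}-x\|_{D_k}^2\\&+a_k\big(\|\breve x^k-x\|_{\mathcal H}^2-\|\breve x^{k+1}-x\|_{\mathcal H}^2\big)+\mathcal N_k(x).\end{aligned}$$

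*Proof.* Write $\vartheta=\vartheta_k$ and $q(x')=h^k+\mathcal M_k(x'-x^k)$. Step 1 gives

$$T_tx_{t+1}=T_{t-1}x_t+t\breve x_{t+1},\qquad x_{t+1}-\widehat x_t=\beta_t(\breve x_{t+1}-\breve x_t).$$

Apply Assumption 2.1 at $\widehat x_t$, and bound the values of the tangent plane at $x_t$ and $x$ by those of $f$. Since $\nu T_t\beta_t^2/2\le\nu\le1/(2\vartheta)$, we get

$$T_tf(x_{t+1})-T_{t-1}f(x_t)-tf(x)\le t\langle\nabla f(\widehat x_t),\breve x_{t+1}-x\rangle+\tfrac1{2\vartheta}\|\breve x_{t+1}-\breve x_t\|_{\mathcal H}^2 .$$

The optimality condition for $\breve x_{t+1}$ is

$$t\nabla f(\widehat x_t)=t\delta_t-tq(\breve x_{t+1})+\tfrac2\vartheta\mathcal H(\breve x_t-\breve x_{t+1}).$$

Substitute it, and use (1.2) together with

$$t\langle\delta_t,\breve x_{t+1}-\breve x_t\rangle\le\tfrac{\vartheta t^2}2\|\delta_t\|_{\mathcal H^{-1}}^2+\tfrac1{2\vartheta}\|\breve x_{t+1}-\breve x_t\|_{\mathcal H}^2 .$$

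The squared increments cancel, leaving

$$\begin{aligned}&T_tf(x_{t+1})-T_{t-1}f(x_t)-tf(x)+t\langle q(\breve x_{t+1}),\breve x_{t+1}-x\rangle\\&\quad\le\tfrac1\vartheta\big(\|\breve x_t-x\|_{\mathcal H}^2-\|\breve x_{t+1}-x\|_{\mathcal H}^2\big)+t\langle\delta_t,\breve x_t-x\rangle+\tfrac{\vartheta t^2}2\|\delta_t\|_{\mathcal H^{-1}}^2 .\end{aligned}$$

Now $\overline x^k=T_{m_k}^{-1}\sum_tt\breve x_{t+1}$. The function $x'\mapsto\langle q(x'),x'-x\rangle$ is convex, because $\mathcal M_k=\alpha_k(D_k+\beta A^\top A)\succeq\mathbf 0$. Summation and Jensen's inequality therefore give

$$2\psi(\overline x^k)\le a_k\big(\|\breve x^k-x\|_{\mathcal H}^2-\|\breve x^{k+1}-x\|_{\mathcal H}^2\big)+\mathcal N_k(x),\tag{3.1}$$

where $\psi(x')=f(x')-f(x)+\langle q(\overline x^k),x'-x\rangle$.

Next let $e=\overline x^k-x^k$. Up to a constant,

$$\mathcal L_\beta(x',y^k,\lambda^k)=f(x')+\langle h^k,x'\rangle+\tfrac\beta2\|A(x'-x^k)\|^2 .$$

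Hence, for $\alpha_k>1$, the coefficient of $\|Ae\|^2$ is $\beta\alpha_k^2/2$ on both sides of (2.1), and (2.1) reduces to

$$f(x^{k+1})-f(\overline x^k)+(\alpha_k-1)\langle h^k+\mathcal M_ke,e\rangle\le0 .$$

This is exactly $\psi(x^{k+1})\le\psi(\overline x^k)$, which also holds when $\alpha_k=1$. So (3.1) remains true with $\psi(x^{k+1})$ on the left. Finally, $q(\overline x^k)=-A^\top\widetilde\lambda^k+D_k(x^{k+1}-x^k)$. Apply (1.2) with $P=D_k$ and discard $-\|x^{k+1}-x^k\|^2_{D_k}$. ∎

### 3.2. The energy inequality and the stepsize region

Let

$$S=L+(\gamma-\tau)\beta B^\top B,\qquad L_1=L+(1-\gamma)\beta B^\top B\succeq\mathbf 0 .$$

For a test point $w$ put $\mu=\lambda-\tau\beta By$. Define the energy $\mathcal E_k(w)=V_k(w)+W_k$ by

$$\begin{aligned}V_k(w)&=\|x^k-x\|_{D_k}^2+a_k\|\breve x^k-x\|_{\mathcal H}^2+\|y^k-y\|_S^2+\|v^k-y\|^2+\frac{\|\mu^k-\mu\|^2}{(\tau+s)\beta},\\W_k&=\omega\beta\|r^k\|^2+\theta\|p^k\|_{L_1}^2+\sigma_2\|p^k\|_L^2 .\end{aligned}$$

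On $\widehat\Delta$, the condition $c>0$ gives $1-\gamma<(1-\tau)^2/(5-3\tau)<1-\tau$, so $S\succeq\mathbf 0$. Thus every term of $\mathcal E_k$ is nonnegative when $D_k\succeq\mathbf 0$.

**Lemma 3.2.** *Let $(\tau,s)\in\widehat\Delta$ and $k\ge1$. In addition to the hypotheses of Lemma 3.1, suppose $a_{k+1}\le a_k$ and $D_{k+1}\preceq D_k$. Then, for all $w$,*

$$2\mathcal G(\widetilde w^k,w)\le\mathcal E_k(w)-\mathcal E_{k+1}(w)+\mathcal N_k(x).\tag{3.2}$$

*Proof.* Write $r,p,d$ for $r^{k+1},p^{k+1},d^{k+1}$, and let $u=Bp$. Then

$$\widetilde\lambda^k=\lambda^k-\beta(r+u),\qquad\lambda^{k+\frac12}=\lambda^k-\tau\beta(r+u),\qquad\lambda^{k-\frac12}=\lambda^k+s\beta r^k.\tag{3.3}$$

*The gap.* By definition,

$$\begin{aligned}\mathcal G(\widetilde w^k,w)={}&f(x^{k+1})-f(x)-\langle\widetilde\lambda^k,A(x^{k+1}-x)\rangle\\&+g(y^{k+1})-g(y)-\langle\widetilde\lambda^k,B(y^{k+1}-y)\rangle+\langle\widetilde\lambda^k-\lambda,r\rangle .\end{aligned}$$

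Lemma 3.1 bounds the first line. By (2.2) and (3.3),

$$z^{k+1}-B^\top\widetilde\lambda^k=Sp+d-\tau\beta B^\top r,\qquad\widetilde\lambda^k-\tau\beta By^{k+1}=\mu^k-\beta r-(1-\tau)\beta u .$$

The subgradient inequality therefore bounds the second line by

$$\langle Sp,y^{k+1}-y\rangle+\langle d,v^k-y\rangle+\langle r,\mu^k-\mu\rangle+\langle d,y^{k+1}-v^k\rangle-\beta\|r\|^2-(1-\tau)\beta\langle r,u\rangle .$$

The first three terms telescope, by (1.2), Step 5 and (2.5):

$$\begin{aligned}2\langle Sp,y^{k+1}-y\rangle&=\|y^k-y\|_S^2-\|y^{k+1}-y\|_S^2-\|p\|_S^2,\\2\langle d,v^k-y\rangle&=\|v^k-y\|^2-\|v^{k+1}-y\|^2+\|d\|^2,\\2\langle r,\mu^k-\mu\rangle&=\frac{\|\mu^k-\mu\|^2-\|\mu^{k+1}-\mu\|^2}{(\tau+s)\beta}+(\tau+s)\beta\|r\|^2 .\end{aligned}$$

Let $R=2\mathcal G(\widetilde w^k,w)-V_k(w)+V_{k+1}(w)-\mathcal N_k(x)$. Since the weights $a_k$ and $D_k$ do not increase,

$$\begin{aligned}R\le{}&2\langle d,y^{k+1}-v^k\rangle+\|d\|^2-\|p\|_L^2\\&-\beta\big[(2-\tau-s)\|r\|^2+2(1-\tau)\langle r,u\rangle+(\gamma-\tau)\|u\|^2\big].\end{aligned}\tag{3.4}$$

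It remains to show that $R\le W_k-W_{k+1}$.

*The remainder.* Monotonicity of $\partial g$, with (2.2) and (3.3), gives

$$0\le\langle z^k-z^{k+1},p\rangle=\beta\big\langle(1+\tau)r+\tau u-(1-s)r^k,u\big\rangle+\langle L_0(p^k-p),p\rangle-\langle d-d^k,p\rangle.\tag{3.5}$$

Add $2\theta$ times (3.5) to (3.4). The product $\langle r,u\rangle$ cancels, and (2.3) bounds all the terms containing $d$. Hence

$$\begin{aligned}R\le{}&\sigma_2\|p^k\|_L^2-(1-\sigma_1)\|p\|_L^2-(1-\sigma_3)(2-\tau-s)\beta\|r\|^2\\&-(\gamma-\tau-2\theta\tau)\beta\|u\|^2+2\theta\langle L_0(p^k-p),p\rangle-2\theta(1-s)\beta\langle r^k,u\rangle .\end{aligned}$$

Young's inequality, applied to $L$ and to $(1-\gamma)\beta B^\top B$ separately, gives $2\langle L_0p^k,p\rangle\le\|p^k\|_{L_1}^2+\|p\|_{L_1}^2$. The last two products thus satisfy

$$\begin{aligned}2\langle L_0(p^k-p),p\rangle&\le\|p^k\|_{L_1}^2-\|p\|_{L_1}^2+4(1-\gamma)\beta\|u\|^2,\\-2\theta(1-s)\langle r^k,u\rangle&\le\omega\|r^k\|^2+c\|u\|^2 ,\end{aligned}$$

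the second because $c\,\omega=\theta^2(1-s)^2$. By the definition of $c$, the multiples of $\|u\|^2$ add up to zero. We are left with

$$R\le W_k-W_{k+1}-(1-\sigma_1-\sigma_2)\|p\|_L^2-\big[(1-\sigma_3)(2-\tau-s)-\omega\big]\beta\|r\|^2\le W_k-W_{k+1}.\qquad∎$$

**Lemma 3.3.** *Let $\eta\in(0.75,1)$ and $\gamma\in(\eta,1]$. Then $\Delta\subseteq\widehat\Delta$, and on $\Delta$*

$$\omega\le\overline\omega:=\frac{(2-\gamma-\eta)(1-s)^2}{(1-\eta)(1+\tau)}.$$

*Proof.* Let $\epsilon=(1-\gamma)/(1-\eta)\in[0,1)$. The third condition in $\Delta$ reads

$$(1+\epsilon)(1-s)^2\le(1-\sigma_3)(1+\tau)(2-\tau-s).\tag{3.6}$$

If $\tau\le-1$, then $\tau+s>0$ gives $0\le-1-\tau<s-1$ and $(1-\sigma_3)(\tau+s-2)\le s-1$. The right side of (3.6) would then be less than $(1-s)^2$, so $\tau>-1$.

The second condition says that $\tau$ is at most the smaller root of $(1-\tau)^2-2(1-\eta)(5-3\tau)$. Hence $\tau<1$ and $(1-\gamma)(5-3\tau)\le\frac\epsilon2(1-\tau)^2$. By (2.4),

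$$(1+\tau)c\ge\Big(1-\frac\epsilon2\Big)(1-\tau)^2\ge\frac{(1-\tau)^2}{1+\epsilon}>0 .$$

Therefore $\omega\le(1+\epsilon)(1-s)^2/(1+\tau)=\overline\omega$, and (3.6) gives $\overline\omega\le(1-\sigma_3)(2-\tau-s)$. ∎

### 3.3. Iteration complexity

For integers $\kappa,N\ge1$ put

$$\overline w^N=\frac1{N+1}\sum_{k=\kappa}^{\kappa+N}\widetilde w^k,\qquad C_N(w)=\mathbb E[\mathcal E_\kappa(w)]+\sigma^2\sum_{k=\kappa}^{\kappa+N}\vartheta_km_k ,$$

where $\sigma^2$ is the variance bound below.

**Theorem 3.4.** *Let Assumption 2.1 hold and let $(\tau,s)\in\widehat\Delta$; in particular, any $(\tau,s)\in\Delta$ is allowed. Suppose that, on the range $\kappa\le k\le\kappa+N$,*

*(i) $\vartheta_k\le1/(2\nu)$, and $\vartheta_km_k(m_k+1)$ is nondecreasing;*

*(ii) the matrices $D_k$ are positive semidefinite and nonincreasing, and $\mathbb E\|\delta_t\|_{\mathcal H^{-1}}^2\le\sigma^2$ for all $t$.*

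*Then*

$$\mathbb E\big[F(\overline w^N)-F(w)+\langle\overline w^N-w,\mathcal J(w)\rangle\big]\le\frac{C_N(w)}{2(N+1)}\tag{3.7}$$

*for every nonrandom $w$ for which the expectation on the left is defined.*

*Proof.* We may assume that $C_N(w)<\infty$ and that the left side is not $-\infty$. In Lemma 3.2, $a_{k+1}$ and $D_{k+1}$ serve only as weights in $V_{k+1}$, so we may take them to be zero at the final index $\kappa+N+1$. Summing (3.2) and using convexity, we get

$$2(N+1)\,\mathcal G(\overline w^N,w)+\mathcal E_{\kappa+N+1}(w)\le\mathcal E_\kappa(w)+Y+Z,\tag{3.8}$$

where $Y$ collects the terms $\|\delta_t\|_{\mathcal H^{-1}}^2$ of $\sum_k\mathcal N_k(x)$ and $Z$ collects the inner products. Since $\sum_{t\le m_k}t^2\le m_kT_{m_k}$, we have $\mathbb EY\le\sigma^2\sum_k\vartheta_km_k$.

Each $\breve x_t$ is determined before $\delta_t$ is drawn, so $\mathbb EZ=0$ if the iterates are square integrable. In general we use a standard fact [17, Chapter II, §1c]: a finite sum of inner products of integrable martingale differences with predictable vectors has mean zero whenever its negative part is integrable. Inequality (3.8) shows that the negative part of $Z$ is integrable. Hence

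$$2(N+1)\,\mathbb E[\mathcal G(\overline w^N,w)]+\mathbb E[\mathcal E_{\kappa+N+1}(w)]\le C_N(w),\tag{3.9}$$

which implies (3.7). ∎

**Remark 3.1.** Theorem 3.4 contains [2, Theorem 3.8], including its constant. Expanding $\|\mu^k-\mu\|^2$ shows that the quadratic form $\|w-w^k\|_{H_k}^2$ of [2] equals

$$\|x^k-x\|_{D_k}^2+\|y^k-y\|_S^2+\frac{\|\mu^k-\mu\|^2}{(\tau+s)\beta}.$$

The potential $\Phi_\kappa$ of [2, (3.26)] therefore satisfies, by Lemma 3.3,

$$\Phi_\kappa(w)+\frac{4\|x-\breve x^\kappa\|_{\mathcal H}^2}{m_\kappa(m_\kappa+1)\vartheta_\kappa}=\mathcal E_\kappa(w)+(\overline\omega-\omega)\beta\|r^\kappa\|^2\ge\mathcal E_\kappa(w).$$

Here the last term of [2, (3.26)] is read with $y^{k-1}-y^k$, as its derivation from [2, (3.22)] requires. In [2, (3.33)] we read $\widetilde w^N$ as $\overline w^N$ and take the mean of the right side, which is random.

We now derive the rates. As in [2], they concern a saddle point and need the constant in the gap bound to be finite. Finiteness is automatic when the indices $\xi_t$ are the only source of randomness, since $\mathcal E_\kappa$ then takes finitely many values. Let $\overline r^N=\frac1{N+1}\sum_{k=\kappa}^{\kappa+N}r^{k+1}$, the constraint residual at $\overline w^N$.

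**Theorem 3.5.** *Fix $\kappa\ge1$ and suppose that the hypotheses of Theorem 3.4 hold for every $N$. Let $w^*$ be a saddle point of $\mathcal L$ with $\mathbb E[\mathcal E_\kappa(w^*)]<\infty$, and write $C_N=C_N(w^*)$. Then*

$$\big(\mathbb E\|\overline r^N\|^2\big)^{1/2}\le\frac2{N+1}\sqrt{\frac{C_N}{(\tau+s)\beta}},\qquad\mathbb E\big|F(\overline w^N)-F(w^*)\big|\le\frac{C_N}{2(N+1)}+\|\lambda^*\|\,\mathbb E\|\overline r^N\|.\tag{3.10}$$

*In particular, let $c_1,c_2,c_3>0$, $\varrho\ge1$, let $\overline m\ge1$ be an integer, and suppose that*

$$m_k=\max\{\lceil c_3k^\varrho\rceil,\overline m\},\qquad\vartheta_k=\min\Big\{\frac{c_1}{m_k(m_k+1)},c_2\Big\}.$$

*If $\varrho>1$, both quantities bounded in (3.10) are $\mathcal O(1/N)$. If $\varrho=1$, the first is $\mathcal O(N^{-1}\sqrt{\log N})$ and the second is $\mathcal O(N^{-1}\log N)$.*

*Proof.* At a saddle point,

$$\mathcal G(\overline w^N,w^*)=F(\overline w^N)-F(w^*)-\langle\lambda^*,\overline r^N\rangle\ge0 .$$

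Together with (3.7), this gives the second bound in (3.10). By (3.9) and the definition of $C_N$, we also have $\mathbb E\|\mu^j-\mu^*\|^2\le(\tau+s)\beta C_N$ for $j=\kappa$ and $j=\kappa+N+1$, where $\mu^*=\lambda^*-\tau\beta By^*$. Summing (2.5) yields

$$\overline r^N=\frac{\mu^\kappa-\mu^{\kappa+N+1}}{(\tau+s)\beta(N+1)},$$

and the first bound follows from the triangle inequality in $L^2$. Finally, the schedule gives $\vartheta_km_k\le c_1/(c_3k^\varrho)$. So $C_N=\mathcal O(1)$ for $\varrho>1$ and $C_N=\mathcal O(\log N)$ for $\varrho=1$. ∎

Since $|\mathbb EX|\le\mathbb E|X|\le(\mathbb EX^2)^{1/2}$, Theorem 3.5 contains [2, Theorem 3.9].

**Remark 3.2.** The inclusion in Lemma 3.3 can be strict. For example, the classical pair $(\tau,s)=(0,1)$ lies in $\Delta$ only if $\gamma>\eta\ge0.9$, whereas it lies in $\widehat\Delta$ for every $\gamma\in(0.8,1]$. We do not claim that $\widehat\Delta$ is the largest possible region: for exact deterministic linearized ADMM with this pair, the threshold is $0.75$ [13].
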